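\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\calf}{\mathcal F}
\newcommand{\calh}{\mathcal H}
\newcommand{\call}{\mathcal L}
\newcommand{\calo}{\mathcal O}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of the stochastic maximum principle for SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
This note contains a short proof of the maximum principle of Fuhrman, Hu and
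Tessitore for stochastic PDEs with finite dimensional noise, $C^2_b$ Nemytskii
coefficients, controlled diffusion and a possibly non-convex control domain. The
semigroup need only be strongly continuous on $L^2$ and locally bounded on $L^4$.

\section{Introduction}

When the control acts on the noise and ranges over a non-convex set, the
Pontryagin principle acquires a second order term. In finite dimensions this is
Peng's theorem \cite{Peng}, proved by means of two variations of the state and two
adjoint processes. For evolution equations, the cases in which one adjoint process
suffices go back to \cite{Ben,HP90}. The general case for SPDEs with Nemytskii
coefficients is due to Fuhrman, Hu and Tessitore \cite{FHT12}; details, and
extensions not considered here, are in \cite{FHT13}. Their second adjoint process
$P$ is a conditional bilinear form on $L^4$. A spike on $[t,t+\eps]$ leads them to
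evaluate $P_{t+\eps}$ on the first variation, and to pass to the limit they use
the continuity of $P$, fractional powers of the generator, a compactness argument
and finite dimensional projections. The abstract results of
\cite{LZ,DM1,DM2} assume two Fr\'echet derivatives on the Hilbert state space,
which Nemytskii operators on $L^2$ do not have in general. Stannat and Wessels
\cite{SW} treat Nemytskii coefficients, mainly in one space dimension, by
constructing a backward SPDE for $P$ on the product domain. All these proofs of the
second order condition start from Peng's two variational equations.

Here the theorem of \cite{FHT12} is proved without those two equations, and
without its analyticity and compactness assumptions. The first adjoint process
turns the increment of the cost into a Hamiltonian term plus a term containing
$(X^\eps-\bar X)^2$, where $\bar X$ and $X^\eps$ are the optimal and the perturbed
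state. So it is enough to find the \emph{weak} limit of
$\eps^{-1}(X^\eps-\bar X)^2$. Let $Y^j$ solve the homogeneous linearized equation,
starting at time $t$ from the change that the spike produces in the $j$-th diffusion
coefficient. For almost every $t$, It\^o's product rule and one $L^2$ estimate give
\[
X^\eps_s-\bar X_s=\sum_j(\beta^j_{t+\eps}-\beta^j_t)\,Y^j_s+o(\sqrt\eps),
\qquad s\ge t+\eps .
\]
Since $Y^j$ does not depend on $\eps$, the weak limit is $\sum_j(Y^j_s)^2$. This
is exactly the expression through which $P_t$ is defined, so nothing about $P$ is
needed beyond its definition. In contrast with \cite{SW}, no equation for $P$ is
obtained.

The closest earlier argument is that of Du and Meng. They freeze the spike at a
Lebesgue point and approximate the first variation at time $t+\eps$ by a Brownian
increment times a vector from a dense class (\cite[Lemma 4.2]{DM1},
\cite[Lemmas 3.7 and 4.2]{DM2}); they then conclude by the continuity of $P$ and
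by density. Both the Lebesgue point and the Brownian increment are their ideas.
Hamiltonian formulas for the increment of the cost go back to Rozonoer \cite{Roz}
in deterministic control. For finite dimensional stochastic systems see Mou and
Yong \cite{MY}, and Ma, Meng and Tang \cite{MMT}, who also avoid variational
equations, using stochastic flows and a number of derivatives that grows with the
dimension. Viewing the quadratic term as a linear functional of a (tensor) square
is the approach of \cite{Peng,SW}. The linear estimate and the construction of $P$
are standard; they follow \cite{FHT13,DM1} and are proved below for completeness.
What this note adds is the factorization on the whole of $[t,T]$ and the resulting
weak limit, Propositions \ref{factor} and \ref{weak}.

\section{Formulation of the control problem}

Given a bounded open set $\calo\subset\R^n$, write $L^k=L^k(\calo)$, with norm
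$\|\cdot\|_k$, and $\la f,g\ra=\int_\calo fg\,dx$. Indices $i,j$ repeated in a
product are summed from $1$ to $m$. The state equation on $[0,T]$ is
\begin{equation}\label{state}
dX_t(x)=\big[AX_t(x)+b(x,X_t(x),u_t)\big]\,dt+\sigma_j(x,X_t(x),u_t)\,d\beta^j_t,
\qquad X_0=x_0\in L^2,
\end{equation}
and the cost to be minimized is
\[
J(u)=\E\int_0^T\!\!\int_\calo l(x,X_t(x),u_t)\,dx\,dt+\E\int_\calo h(x,X_T(x))\,dx .
\]

\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item $A$ generates a strongly continuous semigroup on $L^2$, and
$\|e^{tA}f\|_4\le C\|f\|_4$ for $f\in L^4$, $t\in[0,T]$.
\item $\beta=(\beta^1,\dots,\beta^m)$ is a standard Wiener process on a complete
probability space $(\Omega,\mathcal E,\P)$, with completed natural filtration
$(\calf_t)$.
\item $U$ is a separable metric space. The controls are the progressive
$U$-valued processes.
\item The measurable functions $b,\sigma_j,l:\calo\times\R\times U\to\R$ and
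$h:\calo\times\R\to\R$ are $C^2$ in the real variable, and $b,\sigma_j,l$ are
continuous in the control. These functions and their first two derivatives in the
real variable, denoted by primes, are bounded.
\end{enumerate}
\end{hypothesis}

These assumptions are in force throughout, and they are implied by those of
\cite{FHT12}. Equations are understood in the mild sense in $L^2$. For each
control, (\ref{state}) has a unique solution, and $\sup_t\E\|X_t\|_2^2<\infty$;
see \cite{DZ}.

We identify $L^2$-valued processes with jointly measurable random fields and
usually omit $x$. The norm of $\LL^k=L^k(\Omega\times\calo)$ is denoted by
$\nm{\cdot}_k$. We fix an optimal pair $(\bar X,\bar u)$, and for
$\phi=b,\sigma_j,l$ we write $\bar\phi_s=\phi(\bar X_s,\bar u_s)$ and
$\bar\phi'_s=\phi'(\bar X_s,\bar u_s)$. Constants $C$ never depend on $\eps$.

\section{Expansion of the solution}

\begin{lemma}\label{linear}
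Let $k\in\{2,4\}$ and let $f\in\LL^k$ be $\calf_t$-measurable. Let
$a,c_j,\alpha,\gamma_j$ be progressive fields, with $a,c_j$ bounded and
$\alpha_s,\gamma_{js}$ bounded in $\LL^k$. Then the equation
\[
dV=(AV+aV+\alpha)\,ds+(c_jV+\gamma_j)\,d\beta^j,\qquad V_t=f,
\]
has a unique solution on $[t,T]$ which is bounded in $\LL^2$, and
\begin{equation}\label{est}
\sup_s\nm{V_s}_k^2\le C\Big[\nm f_k^2+\Big(\int_t^T\nm{\alpha_s}_k\,ds\Big)^2
+\sum_j\int_t^T\nm{\gamma_{js}}_k^2\,ds\Big].
\end{equation}
The constant depends on $a,c_j$ only through their bounds, and not on
$t,f,\alpha,\gamma_j$.
\end{lemma}

\begin{proof}
An $L^2$-valued It\^o integral can be computed separately at almost every $x$:
this is clear for step processes and extends by isometry. The scalar
Burkholder--Davis--Gundy inequality and Minkowski's inequality therefore give
\[
\nm{\textstyle\int_t^s\Phi_r\,d\beta^j_r}_k^2
\le C\,\nm{\textstyle\int_t^s\Phi_r^2\,dr}_{k/2}
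\le C\int_t^s\nm{\Phi_r}_k^2\,dr .
\]
Let $\Gamma V$ be the right-hand side of the mild equation and $N$ the bracket in
(\ref{est}). As the semigroup is bounded on $L^k$, we get
$\nm{(\Gamma V)_s}_k^2\le CN+C\int_t^s\nm{V_r}_k^2\,dr$, and the same for
differences with $N=0$. Hence, for large $\lambda$, $\Gamma$ is a contraction on
progressive processes in the norm $\sup_se^{-\lambda s}\nm{V_s}_k$. Its fixed
point satisfies (\ref{est}) by Gronwall's lemma. Uniqueness follows from the case
$k=2$.
\end{proof}

Denote by $Y^{t,f}$ the solution of the homogeneous linearized equation
\[
dY=(AY+\bar b'Y)\,ds+\bar\sigma_j'Y\,d\beta^j,\qquad Y_t=f .
\]
By the lemma and the mild formula,
\begin{equation}\label{Yest}
\nm{Y^{t,f}_s}_k\le C\nm f_k,\qquad
\nm{Y^{t,f}_s-f}_2\le\nm{e^{(s-t)A}f-f}_2+C\sqrt{s-t}\,\nm f_2 .
\end{equation}

We now define the spike variation. Fix $v\in U$ and put
$\delta\phi_s=\phi(\bar X_s,v)-\bar\phi_s$ for $\phi=b,\sigma_j$. By Lebesgue's
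differentiation theorem, a Bochner integrable function $\Phi$ with values in a
Banach space satisfies $\int_t^{t+\eps}\|\Phi_s-\Phi_t\|\,ds=o(\eps)$ for almost
every $t$. Since $\delta\sigma_j$ is bounded, almost every $t\in[0,T)$ thus
satisfies
\begin{equation}\label{leb}
\sum_j\int_t^{t+\eps}\nm{\delta\sigma_{js}-\delta\sigma_{jt}}_2^2\,ds=o(\eps).
\end{equation}
Fix such a $t$ and an event $F\in\calf_t$. For $0<\eps<T-t$ let $I=[t,t+\eps]$, and
let $u^\eps$ equal $v$ on $I\times F$ and $\bar u$ elsewhere. Let $X^\eps$ be the
corresponding state and $\xi^\eps=X^\eps-\bar X$, which vanishes on $[0,t]$. For
$s\in[t,T]$ set
\[
Y^j_s=Y_s^{t,\,1_F\delta\sigma_{jt}},\qquad
B^j_s=\beta^j_{s\wedge(t+\eps)}-\beta^j_t,\qquad W^\eps_s=B^j_sY^j_s .
\]
The processes $Y^j$ do not depend on $\eps$ and are bounded in $\LL^4$. In
particular $\nm{W^\eps_s}_2\le C\sqrt\eps$ by H\"older's inequality.

\begin{proposition}\label{factor}
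We have
$\displaystyle\sup_{s\in[t,T]}\nm{\xi^\eps_s}_4\le C\sqrt\eps$ and
$\displaystyle\sup_{s\in[t,T]}\nm{\xi^\eps_s-W^\eps_s}_2=o(\sqrt\eps)$.
\end{proposition}

\begin{proof}
For $\phi=b,\sigma_j$ let
$\phi^\eps=\int_0^1\phi'(\bar X+\theta\xi^\eps,u^\eps)\,d\theta$. These fields are
uniformly bounded, and
\[
d\xi^\eps=(A\xi^\eps+b^\eps\xi^\eps+1_I1_F\,\delta b)\,ds
+(\sigma_j^\eps\xi^\eps+1_I1_F\,\delta\sigma_j)\,d\beta^j,\qquad\xi^\eps_t=0 .
\]
The first assertion is (\ref{est}) with $k=4$. Since
$|\phi^\eps-\bar\phi'|\le C(|\xi^\eps|+1_I)$, it implies
\begin{equation}\label{rem}
\nm{(\phi^\eps_s-\bar\phi'_s)\,\xi^\eps_s}_2\le C\big(\eps+\sqrt\eps\,1_I(s)\big).
\end{equation}

For fixed $s$, the mild formula shows that $r\mapsto e^{(s-r)A}Y^i_r$ is an It\^o
process on $[t,s]$, with differential
$e^{(s-r)A}(\bar b'Y^i\,dr+\bar\sigma'_jY^i\,d\beta^j)$. Multiply it by $B^i_r$,
whose differential is $1_I\,d\beta^i$, and sum over $i$. The product rule, at
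$r=s$, gives the mild form of
\[
dW^\eps=(AW^\eps+\bar b'W^\eps+1_I\bar\sigma_j'Y^j)\,ds
+(\bar\sigma_j'W^\eps+1_IY^j)\,d\beta^j,\qquad W^\eps_t=0 .
\]
Hence $\xi^\eps-W^\eps$ solves the equation of Lemma \ref{linear} with $f=0$,
$a=\bar b'$, $c_j=\bar\sigma'_j$ and
\[
\alpha=(b^\eps-\bar b')\xi^\eps+1_I(1_F\,\delta b-\bar\sigma_j'Y^j),\qquad
\gamma_j=(\sigma_j^\eps-\bar\sigma_j')\xi^\eps+1_I(1_F\,\delta\sigma_j-Y^j).
\]
By (\ref{rem}) we have $\int_t^T\nm{\alpha_s}_2\,ds\le C\eps$ and, because
$Y^j_t=1_F\delta\sigma_{jt}$,
\[
\int_t^T\nm{\gamma_{js}}_2^2\,ds\le C\eps^2
+C\int_I\Big(\nm{\delta\sigma_{js}-\delta\sigma_{jt}}_2^2+\nm{Y^j_s-Y^j_t}_2^2\Big)ds .
\]
This is $o(\eps)$ by (\ref{leb}) and (\ref{Yest}). Now apply (\ref{est}) with $k=2$.
\end{proof}

\begin{proposition}\label{weak}
For every $s\in(t,T]$, $\ \eps^{-1}(\xi^\eps_s)^2\to\sum_j(Y^j_s)^2$ weakly in
$\LL^2$ as $\eps\to0$.
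\end{proposition}

\begin{proof}
By Proposition \ref{factor}, $\eps^{-1}(\xi^\eps_s)^2$ is bounded in $\LL^2$, so
it suffices to test against a bounded field $\psi$. We may then replace
$\xi^\eps_s$ by $W^\eps_s$, since
\[
\nm{(\xi^\eps_s)^2-(W^\eps_s)^2}_1
\le\nm{\xi^\eps_s-W^\eps_s}_2\,\nm{\xi^\eps_s+W^\eps_s}_2=o(\eps).
\]
Put $\eta_{ij}=\la\psi,Y^i_sY^j_s\ra\in L^2(\Omega)$ and
$\zeta^\eps_{ij}=\eps^{-1}B^i_{t+\eps}B^j_{t+\eps}-1_{\{i=j\}}$. The variable
$\zeta^\eps_{ij}$ is $\calf_{t+\eps}$-measurable, centered, independent of
$\calf_t$, and has variance at most $2$. Therefore, for $\eps<s-t$,
\[
\E\Big\la\psi,\ \eps^{-1}(W^\eps_s)^2-\sum_j(Y^j_s)^2\Big\ra
=\E\big[\zeta^\eps_{ij}\,\eta_{ij}\big]
=\E\big[\zeta^\eps_{ij}\,(\E^{\calf_{t+\eps}}\eta_{ij}-\E^{\calf_t}\eta_{ij})\big].
\]
The last difference tends to $0$ in $L^2(\Omega)$, by backward martingale
convergence and the right continuity of the filtration. The Cauchy--Schwarz
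inequality ends the proof.
\end{proof}

The last step is an instance of mixing in the sense of R\'enyi \cite{Ren}.

\section{The adjoint processes and the increment of the cost}

The adjoint processes are those of \cite{FHT12}. By \cite{HP91}, a backward
evolution equation in a Hilbert space, with a strongly continuous semigroup, a
uniformly Lipschitz driver and square integrable data, has a unique progressive
mild solution which is square integrable in $(t,\omega)$. The first adjoint
process $(p,q_1,\dots,q_m)$ is this solution, with components in $L^2$, for
\begin{equation}\label{bsde}
-dp=(A^*p+\bar b'p+\bar\sigma_j'q_j+\bar l')\,ds-q_j\,d\beta^j,\qquad
p_T=h'(\bar X_T).
\end{equation}
For $r\in\R$ and $w\in U$ put
\[
G_s(x,r,w)=l(x,r,w)+b(x,r,w)p_s(x)+\sigma_j(x,r,w)q_{js}(x).
\]
Then $|G|$, $|G'|$, $|G''|$ are bounded by
$\Theta=C(1+|p|+\sum_j|q_j|)\in L^2(\Omega\times[0,T]\times\calo)$. Define
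\begin{align*}
\bar H_s&=G''_s(\bar X_s,\bar u_s),&
H^\eps_s&=2\int_0^1(1-\theta)\,G_s''(\bar X_s+\theta\xi^\eps_s,\bar u_s)\,d\theta,\\
\bar h&=h''(\bar X_T),&
h^\eps&=2\int_0^1(1-\theta)\,h''(\bar X_T+\theta\xi^\eps_T)\,d\theta .
\end{align*}

\begin{proposition}\label{cost}
The increment of the cost is exactly
\begin{equation}\label{exact}
\begin{split}
J(u^\eps)-J(\bar u)={}&\E\Big[1_F\int_I\int_\calo
\big[G_s(X^\eps_s,v)-G_s(X^\eps_s,\bar u_s)\big]\,dx\,ds\Big]\\
&+\frac12\,\E\Big[\int_t^T\la H^\eps_s,(\xi^\eps_s)^2\ra\,ds
+\la h^\eps,(\xi^\eps_T)^2\ra\Big].
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
The usual duality between (\ref{state}) and (\ref{bsde}) reads
\[
\E\la p_T,\xi^\eps_T\ra=\E\int_0^T\Big[\la p,b(X^\eps,u^\eps)-\bar b\ra
+\la q_j,\sigma_j(X^\eps,u^\eps)-\bar\sigma_j\ra
-\la G'(\bar X,\bar u),\xi^\eps\ra\Big]ds .
\]
To check it, let $R_\mu=\mu(\mu-A)^{-1}$. The processes $R_\mu\xi^\eps$ and
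$R_\mu^*p$ solve mild equations whose data are square integrable in $D(A)$ and
$D(A^*)$ respectively, so they are strong solutions. In It\^o's formula for
$\la R_\mu^*p,R_\mu\xi^\eps\ra$ the terms in $A$ and $A^*$ cancel. Take
expectations and let $\mu\to\infty$, so that $R_\mu$ and $R_\mu^*$ tend strongly
to the identity.

Since $h(X^\eps_T)-h(\bar X_T)=p_T\xi^\eps_T+\frac12h^\eps(\xi^\eps_T)^2$, the
duality gives
\[
J(u^\eps)-J(\bar u)=\E\int_0^T\!\!\int_\calo
\big[G(X^\eps,u^\eps)-G(\bar X,\bar u)-G'(\bar X,\bar u)\xi^\eps\big]\,dx\,ds
+\frac12\,\E\la h^\eps,(\xi^\eps_T)^2\ra .
\]
By Taylor's formula the bracket equals
$G(X^\eps,u^\eps)-G(X^\eps,\bar u)+\frac12H^\eps(\xi^\eps)^2$.
\end{proof}

We turn to the second adjoint process; for the rest of this section $t\in[0,T]$ is
arbitrary. For $\calf_t$-measurable $f,g\in\LL^4$ define the integrable random
variable
\[
Q_t(f,g)=\int_t^T\la\bar H_s,Y^{t,f}_sY^{t,g}_s\ra\,ds
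+\la\bar h,Y^{t,f}_TY^{t,g}_T\ra .
\]
Let $\call$ be the space of bounded operators $L^4\to L^{4/3}$, that is, of
bounded bilinear forms on $L^4$. An $\call$-valued process $P$ is called
progressive if $\la Pf,g\ra$ is progressive for all $f,g\in L^4$. The second
adjoint process is the progressive $\call$-valued process such that, for all $t$
and all $f,g\in L^4$,
\begin{equation}\label{defP}
\la P_tf,g\ra=\E^{\calf_t}Q_t(f,g)\qquad\P\text{-a.s.}
\end{equation}
The next statement checks that this definition makes sense.

\begin{proposition}\label{P}
The process $P$ exists and is unique up to modification. Formula (\ref{defP})
holds for all $\calf_t$-measurable $f,g\in\LL^4$.
\end{proposition}

\begin{proof}
For $E\in\calf_t$, uniqueness gives $Y^{t,1_Ef}=1_EY^{t,f}$. So (\ref{Yest})
implies $\E^{\calf_t}\|Y^{t,f}_s\|_4^4\le C\|f\|_4^4$, and by H\"older's inequality
\begin{equation}\label{Qest}
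\E^{\calf_t}|Q_t(f,g)|\le K_t\|f\|_4\|g\|_4,\qquad
K_t^2=C\,\E^{\calf_t}\Big[\int_0^T\|\bar H_s\|_2^2\,ds+\|\bar h\|_2^2\Big],
\end{equation}
where we take $K$ continuous.

Let $f,g$ be deterministic, and set $Y^{t,f}_s=f$ for $s<t$. For $t\le t'$, the
difference $Y^{t,f}-Y^{t',f}$ solves the homogeneous equation on $[t',T]$ with
initial value $Y^{t,f}_{t'}-f$. By (\ref{Yest}), $t\mapsto Y^{t,f}_s$ is therefore
continuous in $\LL^2$, uniformly in $s$. Thus $Y^{t,f}$ and $Y^{t,f}_T$, and with
them $Q_t(f,g)$, have versions which are jointly measurable in $t$ and the other
variables. Optional projection of the positive and negative parts gives a
progressive version of $\E^{\calf_t}Q_t(f,g)$.

Choose such versions for $f,g$ in a countable dense $\mathbb Q$-subspace $D$ of
$L^4$. The set of $(t,\omega)$ at which they are $\mathbb Q$-bilinear and bounded
by $K_t\|f\|_4\|g\|_4$ is progressive, and each of its $t$-sections has
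probability one. Define $P$ by continuous extension on this set, and as $0$
elsewhere. By the first sentence of the proof, (\ref{defP}) holds for
$\calf_t$-measurable $f,g$ taking finitely many values in $D$. General $f,g$ are
almost sure limits in $L^4$ of such variables, and (\ref{Qest}) allows us to pass
to the limit. Uniqueness follows from the separability of $L^4$.
\end{proof}

\section{The maximum principle}

For $w\in U$, $X,p\in L^2$ and $q=(q_1,\dots,q_m)\in(L^2)^m$, the Hamiltonian is
\[
\calh(w,X,p,q)=\int_\calo\big[l(x,X(x),w)+b(x,X(x),w)p(x)
+\sigma_j(x,X(x),w)q_j(x)\big]\,dx .
\]

\begin{theorem}
Assume Hypothesis \ref{hyp}. Let $(\bar X,\bar u)$ be optimal, with adjoint
processes $(p,q)$ and $P$ given by (\ref{bsde}) and (\ref{defP}). Then, outside a
single $dt\otimes\P$-null set, for every $v\in U$,
\begin{multline*}
\calh(v,\bar X_t,p_t,q_t)-\calh(\bar u_t,\bar X_t,p_t,q_t)\\
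+\frac12\sum_{j=1}^m\big\la P_t[\sigma_j(\bar X_t,v)-\sigma_j(\bar X_t,\bar u_t)],\,
\sigma_j(\bar X_t,v)-\sigma_j(\bar X_t,\bar u_t)\big\ra\ge0 .
\end{multline*}
\end{theorem}

\begin{proof}
Fix $v$ and put
$\delta\calh_s=\calh(v,\bar X_s,p_s,q_s)-\calh(\bar u_s,\bar X_s,p_s,q_s)$. Almost
every $t<T$ satisfies (\ref{leb}) and is a Lebesgue point of
$s\mapsto\delta\calh_s\in L^1(\Omega)$. Take such a $t$ and any $F\in\calf_t$. We
compute the two terms on the right of (\ref{exact}) up to $o(\eps)$.

In the first term, replacing $X^\eps$ by $\bar X$ causes an error of at most
\[
2\int_I\nm{\Theta_s}_2\,\nm{\xi^\eps_s}_2\,ds
\le C\eps\Big(\int_I\nm{\Theta_s}_2^2\,ds\Big)^{1/2}=o(\eps).
\]
So this term equals $\eps\,\E[1_F\,\delta\calh_t]+o(\eps)$.

For the second term, note that $\xi^\eps$ and $\xi^\eps_T$ tend to $0$ in measure.
By the continuity of $G''$ and $h''$ and dominated convergence along almost
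everywhere convergent subsequences, $H^\eps\to\bar H$ in
$L^2(\Omega\times[0,T]\times\calo)$ and $h^\eps\to\bar h$ in $\LL^2$. As
$\nm{(\xi^\eps_s)^2}_2\le C\eps$, replacing $H^\eps,h^\eps$ by $\bar H,\bar h$
causes an error $o(\eps)$. Now use Proposition \ref{weak}, dominated convergence
in $s$ (with the bound $C\nm{\bar H_s}_2$), and Proposition \ref{P}:
\[
\frac1\eps\,\E\Big[\int_t^T\la\bar H_s,(\xi^\eps_s)^2\ra\,ds
+\la\bar h,(\xi^\eps_T)^2\ra\Big]
\longrightarrow\sum_j\E\,Q_t(1_F\delta\sigma_{jt},1_F\delta\sigma_{jt})
=\E\big[1_F\la P_t\delta\sigma_{jt},\delta\sigma_{jt}\ra\big].
\]

Since $\bar u$ is optimal,
\[
0\le\lim_{\eps\to0}\frac{J(u^\eps)-J(\bar u)}\eps
=\E\Big[1_F\Big(\delta\calh_t
+\frac12\la P_t\delta\sigma_{jt},\delta\sigma_{jt}\ra\Big)\Big].
\]
The expression in parentheses is progressive and $F\in\calf_t$ is arbitrary. So,
for the fixed $v$, this expression is nonnegative $dt\otimes\P$-almost everywhere.
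Discard the null sets corresponding to a countable dense subset of $U$. At each
remaining $(t,\omega)$ the expression is continuous in $v$: indeed
$P_t(\omega)\in\call$, while $\delta\calh_t\in\R$ and $\delta\sigma_{jt}\in L^4$
depend continuously on $v$ by dominated convergence. The inequality therefore holds
there for every $v\in U$.
\end{proof}

\end{document}
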